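# On the exact solution of total variation descrambling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descrambling explains a layer of a neural network (NN) by rotating it until its preactivations are as smooth as possible. For the quadratic smoothness loss, Sule, Spencer and Czaja showed that an optimal rotation sends the principal components to the Fourier basis. We ask what replaces this basis when smoothness is measured by total variation. For wide layers we reduce this nonconvex problem exactly to a convex program for the spectrum of a vibrating string. A layer of rank $d$ and large width descrambles into exactly $d$ blocks of identical neurons. At infinite rank there is a phase transition: if the singular values come in equal pairs $m^{-\beta}$ with $\beta>3/2$, the Fourier descrambler is asymptotically optimal if and only if $\beta\le2$. Above this threshold the optimal modes become staircases. We also obtain sharp lower bounds for eigenvalue sums of strings and for the frame variation of unit-norm tight frames.

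## 1 Introduction

The weights of a trained NN are rarely readable as they stand. *Descrambling*, introduced by Amey et al. [1], looks for an orthogonal change of basis that makes the signal in a hidden layer smooth, and then inspects the weights in that basis. Sule, Spencer and Czaja [2] solved this problem for the quadratic smoothness loss. Their descrambler $TU^\top$ sends the principal components $U$, in decreasing order of variance, to the real Fourier basis $T$, in increasing order of frequency. They leave other losses to future work.

The basis $T$ is the same for every network, so one may ask whether it reflects the layer or only the squares in the loss. We test this by replacing the quadratic loss with its standard alternative, total variation (TV) [3]. The answer depends on how fast the spectrum of the layer decays.

### 1.1 Total variation descrambling

Let $f(x)=Wh(x)\in\mathbb R^n$ be the preactivations of a layer, and let $\Sigma=\mathbb E[f(x)f(x)^\top]$. The expectation may be over a finite data set or a distribution. Assume that $\Sigma$ has rank $d\ge2$. Write $\lambda_0\ge\dots\ge\lambda_{d-1}>0$ for its nonzero eigenvalues and $u_j$ for orthonormal eigenvectors. Put $\Lambda=\operatorname{diag}(\lambda_0,\dots,\lambda_{d-1})$ and $\lambda_j=0$ for $j\ge d$. A *TV descrambler* is a minimizer over $P\in O(n)$ of

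$$\eta(P)=\sqrt n\sum_{i\in\mathbb Z_n}\Big(\mathbb E\,|(Pf)_{i+1}-(Pf)_i|^2\Big)^{1/2}. \tag{1}$$

For centered Gaussian preactivations, $\eta(P)$ is $\sqrt{\pi n/2}$ times the expected total variation of the signal $Pf(x)$.

We call $\varphi_j=\sqrt n\,Pu_j$ the *modes* of $P$. For $P=TU^\top$ they are sinusoids. The $i$th rotated neuron is represented by the point $F_i=(\sqrt{\lambda_j}\,\varphi_j(i))_{j<d}\in\mathbb R^d$, and

$$\eta(P)=\sum_i|F_{i+1}-F_i|,\qquad \frac1n\sum_iF_iF_i^\top=\Lambda .$$

Every $n$-tuple with this second moment comes from some $P$. TV descrambling therefore asks for the shortest closed polygon with a prescribed second moment. A *plateau* is a maximal cyclic run of equal points $F_i$, that is, a block of neurons with identical preactivations.

### 1.2 Aims and overview of results

We aim to determine the minimum of (1) and the form of its minimizers.

**1.** An explicit convex program bounds (1) from below at every width, and gives its exact minimum as $n\to\infty$ (Theorem 1).

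**2.** At fixed rank $d$ and large width, every TV descrambler has exactly $d$ plateaus. The shortest polygons are billiard trajectories in an ellipsoid (Theorem 2).

**3.** For a family of spectra that includes the flat one, we solve the problem in closed form (Theorem 3). It follows that every ordering of a unit-norm tight frame of $\mathbb R^d$ has frame variation at least $\sqrt2(d-1)$, and this is sharp.

**4.** For $\lambda_j=\lceil j/2\rceil^{-\alpha}$ with $\alpha>3$, the descrambler $TU^\top$ is asymptotically optimal if and only if $\alpha\le4$. Whenever $\lambda_j=o(j^{-4})$, the limiting modes have derivative zero almost everywhere (Theorem 4).

The proofs minimize a weighted sum of eigenvalues of a string over all mass distributions. The minimization of a single eigenvalue goes back to Krein [4], and Naderi and Nicolussi [5] recently studied it on metric graphs. Meng et al. [6] treat the sum of the first two eigenvalues in a related problem for potentials. We know of no earlier solution for sums of arbitrarily many string eigenvalues.

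## 2 Results

Merging the plateaus of $P$ gives a *weighted polygon*. This consists of points $F_i\in\mathbb R^d$, $i\in\mathbb Z_r$, with $F_{i+1}\ne F_i$, and masses $m_i>0$ such that

$$\sum_im_i=1,\qquad \sum_im_iF_iF_i^\top=\Lambda. \tag{2}$$

Necessarily $r\ge d$. The modes $\varphi_j(i)=F_{ij}/\sqrt{\lambda_j}$ are orthonormal in $\ell^2(m)$.

A *string* consists of $r\ge2$ beads at points $x_i$ of $\mathbb T=\mathbb R/\mathbb Z$, with masses $m_i>0$ and consecutive gaps $l_i>0$, where $\sum m_i=\sum l_i=1$. Its *spectrum* $0=\omega_0<\omega_1\le\dots\le\omega_{r-1}$ is that of the form

$$\mathcal E(\psi)=\sum_i\frac{(\psi(i+1)-\psi(i))^2}{l_i}\quad\text{on }\ell^2(m).$$

We put $\omega_j=\infty$ for $j\ge r$, and use the convention $0\cdot\infty=0$. The uniform string, with $m_i=l_i=1/r$, has spectrum

$$\omega^{(r)}_j=4r^2\sin^2\frac{\pi\lceil j/2\rceil}{r}\ \le\ 4\pi^2\lceil j/2\rceil^2=:\omega_j^{(\infty)}\qquad(j<r).$$

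Let $\mu=\sum m_i\delta_{x_i}$. Suppose that $\psi_0,\dots,\psi_j$ are Lipschitz functions on $\mathbb T$, no two of which are nonzero at the same point. Since $\mathcal E(\psi)\le\int|\psi'|^2$, the min-max principle gives

$$\omega_j\le\max_a\frac{\int|\psi_a'|^2\,dx}{\int\psi_a^2\,d\mu}. \tag{3}$$

To a weighted polygon of length $L$ we attach the string with the same masses and with gaps $l_i=|F_{i+1}-F_i|/L$. Then

$$|\varphi_j(i)-\varphi_j(i')|\le L\lambda_j^{-1/2}\operatorname{dist}(x_i,x_{i'}),\qquad |\varphi_j|\le1+L\lambda_j^{-1/2}. \tag{4}$$

**Lemma 1.**

(a) *A weighted polygon and its string satisfy $L^2\ge\sum_j\lambda_j\omega_j$. If equality holds, then after a rotation commuting with $\Lambda$, each $\varphi_j$ is an eigenvector for $\omega_j$. Equivalently,*

$$\tau_{i-1}-\tau_i=\frac{m_i}{L}\,\Omega F_i, \tag{5}$$

*where $\tau_i$ is the unit vector along $F_{i+1}-F_i$ and $\Omega=\operatorname{diag}(\omega_0,\dots,\omega_{d-1})$.*

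(b) *Given a string with $r\ge d$ beads, form points $F_i$ by taking its first $d$ orthonormal eigenvectors as modes. Then (2) holds and $(\sum_i|F_{i+1}-F_i|)^2\le\sum_j\lambda_j\omega_j$.*

(c) *Equality holds in (a) for every TV descrambler.*

**Remark 1.** For a fixed string, (a) is the minimization of the Brockett function used in [2, Lemma 1]. Here the string is also unknown. Replacing length by energy at constant speed is the device of Hurwitz's proof of the isoperimetric inequality.

*Proof.* (a) Summation by parts gives

$$L^2=\sum_i\frac{|F_{i+1}-F_i|^2}{l_i}=\sum_{k<d}(\lambda_k-\lambda_{k+1})\sum_{j\le k}\mathcal E(\varphi_j).$$

By Ky Fan's principle the inner sum is at least $\sum_{j\le k}\omega_j$. Equality holds only if $\varphi_0,\dots,\varphi_k$ span an invariant subspace with these eigenvalues. This proves the inequality. In the equality case, diagonalize within each block of equal $\lambda_j$.

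(b) By Cauchy–Schwarz, $(\sum|F_{i+1}-F_i|)^2\le\sum|F_{i+1}-F_i|^2/l_i=\sum\lambda_j\omega_j$.

(c) Apply (b) to the string of the descrambler. Its masses are multiples of $1/n$, so the new points come from some $P'\in O(n)$. Hence $L^2\le\eta(P')^2\le\sum\lambda_j\omega_j$. ∎

Whenever equality holds in (a), we choose the eigenvectors $u_j$ so that (5) holds.

We next describe the possible spectra. Consider sequences $0=\omega_0<\omega_1\le\omega_2\le\dots\le\infty$ with $\omega_1<\infty$ and $\sum_{j\ge1}1/\omega_j<\infty$, and put

$$q_\omega(z)=z\prod_{j\ge1}\Big(1-\frac z{\omega_j}\Big).$$

Call $\omega$ *admissible* if, for every $i\ge0$ with $\omega_{2i+1}<\infty$, there is a *witness*

$$z_i\in(\omega_{2i},\omega_{2i+1})\quad\text{with}\quad q_\omega(z_i)\ge4. \tag{6}$$

**Lemma 2.** *A sequence whose finite entries are $\omega_0,\dots,\omega_{r-1}$ is the spectrum of a string if and only if it is admissible.*

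**Remark 2.** This is a form of the classical inverse spectral theorem for periodic Jacobi matrices [7, 8]. See [9] for the Camassa–Holm version. We include the standard argument because the normalization matters here.

*Proof.* Write $q=q_\omega$, and let $c_j\in[\omega_{j-1},\omega_j]$, $1\le j<r$, be its critical points. Then $q(c_j)\le0$ for even $j$. Admissibility means that $q(c_j)\ge4$ for odd $j$.

The spectrum of a string is that of the periodic Jacobi matrix

$$J=\operatorname{diag}(a_i)-\sum_{i\in\mathbb Z_r}b_i(e_ie_{i+1}^\top+e_{i+1}e_i^\top),\qquad a_i=\frac{l_{i-1}^{-1}+l_i^{-1}}{m_i},\quad b_i=\frac1{l_i\sqrt{m_im_{i+1}}}.$$

Let $B=\prod b_i=1/\prod l_im_i$. For arbitrary positive $l_i,m_i$, summing the principal minors of order $r-1$ by the matrix-tree theorem gives

$$\omega_1\cdots\omega_{r-1}=B\Big(\sum l_i\Big)\Big(\sum m_i\Big). \tag{7}$$

For a string, therefore, $\det(J-z)=-Bq(z)$. Changing the sign of one $b_i$ adds $4B$ to this determinant. The new matrix is symmetric, so $q-4$ has only real zeros. These interlace the $c_j$, and $q(z)\to-\infty$ as $z\to-\infty$. Hence $q(c_j)-4\ge0$ for odd $j$.

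Conversely, let $\omega$ be admissible. The $c_j$ are then distinct. Put

$$B=\omega_1\cdots\omega_{r-1},\qquad t_j=B\Big/\prod_{k\ne j}(c_k-c_j).$$

Since $t_j$ has sign $(-1)^{j-1}$, there are $y_j>0$ with $(y_j+t_j/y_j)^2=t_jq(c_j)$. Let $b_0=|y|$. The Lanczos algorithm gives a symmetric tridiagonal matrix $J'$, indexed by $1,\dots,r-1$, with negative off-diagonal entries $-b_1,\dots,-b_{r-2}$, eigenvalues $c_j$, and unit eigenvectors $v_j$ satisfying $b_0v_j(1)=y_j$. Choose $b_{r-1}$ so that $\prod b_i=B$. Extend $J'$ to a periodic Jacobi matrix $J$, choosing $a_0$ so that $\operatorname{Tr}J=\sum_{j<r}\omega_j$.

Taking residues in $(J'-z)^{-1}_{1,r-1}=b_1\cdots b_{r-2}/\det(J'-z)$ gives $b_{r-1}v_j(r-1)=t_j/y_j$. By the Schur complement formula,

$$\det(J-c_j)=-(y_j+t_j/y_j)^2\prod_{k\ne j}(c_k-c_j)=-Bq(c_j).$$

The polynomials $\det(J-z)$ and $-Bq(z)$ also share their two leading coefficients, so they are equal.

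The least eigenvalue of $J$ is thus $0$. By Perron–Frobenius, $J$ has a positive unit null vector $(\sqrt{m_i})$. Setting $l_i=1/(b_i\sqrt{m_im_{i+1}})$ puts $J$ in the form displayed above, and (7) gives $\sum l_i=1$. ∎

Write $R_k=\sum_{j\ge k}1/\omega_j$. Let $\omega^{<k}$ be obtained from $\omega$ by setting the entries of index at least $k$ to $\infty$. We will use the scaling identity

$$q_{\omega/\rho}(z/\rho)=q_\omega(z)/\rho. \tag{8}$$

**Lemma 3.** *Let $\omega$ be admissible.*

(a) *Every witness is at least $4$, and $R_1\le1/4$.*

(b) *For $k\ge2$, both $\omega^{<k}$ and $e^{-4R_k}\omega^{<k}$ are admissible.*

(c) *An entrywise limit of admissible sequences is admissible if its entry of index $1$ is finite.*

(d) *If $\omega'$ is admissible and finite at the same indices as $\omega$, then $(\sqrt{\omega_j\omega_j'})_j$ is admissible.*

*Proof.* (a) We have $4\le q_\omega(z_0)\le z_0e^{-z_0R_1}\le\min(z_0,1/R_1)$.

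(b) For $2i+1<k$, truncation multiplies $q_\omega(z_i)$ by $\prod_{j\ge k}(1-z_i/\omega_j)^{-1}\ge e^{4R_k}$. Now use (8).

(c) By (a) and Fatou's lemma, the limit has $\omega_1\ge4$ and $R_1\le1/4$. If $\omega_{2i+1}<\infty$ in the limit, pass to a subsequence along which the $i$th witnesses converge to some $z$. For each $k>2i+1$, the truncated inequalities give $q_{\omega^{<k}}(z)\ge4$. Let $k\to\infty$.

(d) In the variables $x=\log z_i$ and $y_j=\log\omega_j$,

$$\log q_\omega(z_i)=x+\sum_{j\ge1}\log|1-e^{x-y_j}|. \tag{9}$$

The function $\log|1-e^u|$ has second derivative $-e^u/(e^u-1)^2<0$ on each side of $0$. The sign of each $x-y_j$ is fixed by (6). So (9) is jointly concave, and $\sqrt{z_iz_i'}$ is a witness for the geometric mean. ∎

### 2.1 Total variation descrambling: the general solution

We now allow $\lambda$ to be any nonincreasing, nonnegative sequence with $\sum j^2\lambda_j<\infty$ and $d\in\{2,3,\dots,\infty\}$ positive entries. Define

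$$\mathcal L(\lambda)^2=\inf\Big\{\sum_j\lambda_j\omega_j:\ \omega\text{ admissible}\Big\}. \tag{10}$$

We consider layers of widths $n\to\infty$ whose spectra $\lambda^n$ satisfy

$$\sum_j(1+j^2)\,|\lambda_j^n-\lambda_j|\to0. \tag{11}$$

Rotations $P_n$ are *asymptotically optimal* if $\eta(P_n)-\min\eta\to0$.

**Theorem 1.**

(a) *Problem (10) has a unique minimizer $\omega^*$, and $\omega^*_j<\infty$ exactly when $j<d$.*

(b) *If $d<\infty$, then $\mathcal L(\lambda)$ is the least length of a weighted polygon. In particular, $\eta(P)\ge\mathcal L(\lambda)$ for every layer with spectrum $\lambda$ and every $P$.*

(c) *Under (11), $\min\eta\to\mathcal L(\lambda)$. The string spectra of any asymptotically optimal sequence converge entrywise to $\omega^*$.*

*Proof.* (a) The sequence $\omega^{(\infty)}=\lim_r\omega^{(r)}$ is admissible and has finite cost. A minimizer exists by a diagonal argument, Lemma 3(c) and Fatou's lemma. Its entries of index $j<d$ are finite. If $d<\infty$, Lemma 3(b) with $k=d$ forces $R_d=0$. Two distinct minimizers would have an admissible geometric mean of strictly smaller cost.

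(b) The lower bound follows from Lemmas 1(a) and 2. For attainment, apply Lemma 1(b) to a $d$-bead string with spectrum $\omega^*$. The resulting points are linearly independent by (2), so they are distinct.

(c) Fix $\epsilon\in(0,1)$ and a finite $k$ with $2\le k\le d$. Let $(m,l)$ be a $k$-bead string with spectrum $(\omega^*)^{<k}$. Cut $\mathbb Z_n$ into $k$ consecutive blocks of sizes $nm_i+O(1)$. Form an $n$-bead string with masses $1/n$, gaps $\epsilon/n$ within blocks, and gaps $\epsilon/n+(1-\epsilon)l_i$ between blocks.

Testing on functions that are constant on blocks shows that its $j$th eigenvalue is at most $(1+o(1))\omega_j^*/(1-\epsilon)$ for $j<k$. Comparison with the uniform string gives the bound $\omega_j^{(\infty)}/\epsilon$ for all $j<n$. By Lemma 1(b) and (11),

$$\limsup_n\,(\min\eta)^2\le\frac{\mathcal L(\lambda)^2}{1-\epsilon}+\frac1\epsilon\sum_{j\ge k}\lambda_j\omega_j^{(\infty)}.$$

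Take $k=d$ if $d$ is finite and let $k\to\infty$ otherwise. Then let $\epsilon\to0$. This gives $\limsup\min\eta\le\mathcal L(\lambda)$.

Now suppose $\limsup\eta(P_n)\le\mathcal L(\lambda)$, and let $\omega^n$ be the string spectra. We have $\eta(P_n)^2\ge\sum\lambda_j^n\omega_j^n$. By Lemma 3(c) and Fatou's lemma, every subsequential limit of $\omega^n$ is admissible with cost at most $\mathcal L(\lambda)^2$. So $\omega^n\to\omega^*$, and Fatou's lemma gives $\eta(P_n)\to\mathcal L(\lambda)$. ∎

**Remark 3.** For finite $d$, (9) shows that (10) is a convex program in the $d-1+\lfloor d/2\rfloor$ variables $\log\omega_j$ and $\log z_i$. Its size does not depend on the width. The proof of Lemma 2 builds an optimal string from its solution. The eigenvectors of this string take the place of the Fourier basis.

### 2.2 Layers of finite rank

TV penalties are known to favor piecewise constant signals. Here Carathéodory's theorem only shows that some shortest weighted polygon has at most $d(d+1)/2+1$ vertices. The true number is always the smallest one that the rank allows.

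**Theorem 2 (Exact staircasing).** *Let $d<\infty$.*

(a) *Every shortest weighted polygon has exactly $d$ vertices. It lies in a hyperplane $\xi_0=\pm\sqrt{\lambda_0}$, where it is a closed billiard trajectory in the ellipsoid $\sum_{1\le j<d}\omega_j^*\xi_j^2=\mathcal L(\lambda)^2$.*

(b) *Suppose that (11) holds and all the layers have rank $d$. Then $\min\eta=\mathcal L(\lambda^n)+O(n^{-2})$. For all large $n$, every TV descrambler has exactly $d$ plateaus.*

*Proof.* (a) A shortest polygon gives equality in Lemma 1(a) and has string spectrum $\omega^*$. So $r=d$, equation (5) holds, and $\varphi_0\equiv\pm1$.

For any other positive probability vector $m'$, the points $\sqrt{m_i/m_i'}\,F_i$ with masses $m'$ satisfy (2). Their length $\ell(m')$ is therefore minimal at $m'=m$. By (5),

$$\frac{\partial\ell}{\partial m_i'}(m)=-\frac{\langle\tau_{i-1}-\tau_i,F_i\rangle}{2m_i}=-\frac{\langle\Omega F_i,F_i\rangle}{2L}.$$

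Hence $\langle\Omega F_i,F_i\rangle$ is independent of $i$, and so equals its mean $\sum\lambda_j\omega_j^*$. The vertices thus lie on the ellipsoid. The vector $\Omega F_i$ is normal to it, so (5) is the law of reflection.

(b) Below, $c$ and $C$ denote positive constants independent of $n$.

*Step 1: rounding.* Take a shortest weighted polygon for $\lambda^n$. The largest eigenvalue of its string is at most $\mathcal L(\lambda^n)^2/\lambda^n_{d-1}\le C$. Thus $(l_{i-1}^{-1}+l_i^{-1})/m_i=J_{ii}\le C$, which gives $m_i,l_i\ge c$. Also $\mathcal L(\lambda^n)^2\ge4\lambda_1^n$. So $\ell$ has bounded second derivatives in a neighborhood of $m$ of fixed size. Since $m$ is a critical point on the simplex, rounding the masses to multiples of $1/n$ costs $O(n^{-2})$. Together with Theorem 1(b), this proves the first claim.

*Step 2: the beads form $d$ clusters.* Suppose that for infinitely many $n$ some descrambler has more than $d$ plateaus, and let $\omega$ be its string spectrum. Lemmas 1 and 3(b) give

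$$L^2=\sum_{j<d}\lambda_j^n\omega_j\ge e^{4/\omega_d}\mathcal L(\lambda^n)^2.$$

By Step 1, $\omega_{d-1}\le C$ and $\omega_d\ge cn^2$.

Every bead has mass at least $1/n$. If $d+1$ beads were at mutual distances at least $\delta$, then (3), applied to tents of half-width $\delta/2$, would give $\omega_d\le4n/\delta$. So for $\delta=C/n$ with $C$ large, a maximal $\delta$-separated set of beads has at most $d$ elements. The beads are therefore covered by at most $d$ disjoint arcs of length $O(1/n)$.

Let $M_a$ be the mass in arc $a$, and let $i_a$ be a bead in it. By (4), the matrix $Q=(\sqrt{M_a}\,\varphi_j(i_a))_{a,j}$ satisfies $Q^\top Q=I_d+o(1)$. So there are exactly $d$ arcs, and $QQ^\top=I_d+o(1)$. In particular,

$$M_a\sum_{j<d}\varphi_j(i_a)^2=1+o(1).$$

The modes are bounded, so $M_a\ge c$ for every $a$. As $d\ge2$, also $M_a\le1-c$. Since $\varphi_0^2\equiv1$, it follows from this and (4) that $\sum_{1\le j<d}\varphi_j(i)^2\ge c$ at every bead. Thus $|\Omega F_i|\ge c$ for all $i$.

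*Step 3: each cluster is a single bead.* Because the $\tau_i$ are unit vectors, (5) gives

$$\langle\tau_{i-1},\Omega F_i\rangle=-\langle\tau_i,\Omega F_i\rangle=\frac{m_i}{2L}|\Omega F_i|^2.$$

Using this at $i$ and $i+1$, we obtain

$$m_i|\Omega F_i|^2+m_{i+1}|\Omega F_{i+1}|^2=2L\langle\tau_i,\Omega(F_{i+1}-F_i)\rangle=2L^2l_i\langle\tau_i,\Omega\tau_i\rangle.$$

Hence $m_i+m_{i+1}\le Cl_i$. Some arc contains at least two beads. Summing over the gaps inside it gives $M_a=O(1/n)$, which contradicts $M_a\ge c$. ∎

**Remark 4.** Dragović and Radnović [10] describe ellipsoidal billiard trajectories of this minimal period by a polynomial identity closely related to (6). For surfaces, Petrides [11] links extremal combinations of eigenvalues with minimal surfaces in ellipsoids.

### 2.3 Closed-form solutions and tight frames

Convexity gives a certificate of global optimality.

**Lemma 4.** *Let $d<\infty$. Let $\omega$ be admissible and finite exactly for $j<d$, with witnesses satisfying $q_\omega(z_i)=4$ and $q_\omega'(z_i)=0$. If there are $\nu_i\ge0$ with*

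$$\lambda_j\omega_j=\sum_i\frac{\nu_i}{\omega_j-z_i}\qquad(1\le j<d), \tag{12}$$

*then $\omega=\omega^*$.*

*Proof.* At $(z_i,\omega)$, the concave function (9) has $x$-derivative $0$ and $y_j$-derivative $z_i/(\omega_j-z_i)$. If $z_i^*$ is a witness for $\omega^*$, then

$$0\le\log\frac{q_{\omega^*}(z_i^*)}4\le\sum_{1\le j<d}\frac{z_i}{\omega_j-z_i}\log\frac{\omega_j^*}{\omega_j}.$$

Multiply by $\nu_i/z_i$ and sum over $i$. This gives

$$0\le\sum_j\lambda_j\omega_j\log(\omega_j^*/\omega_j)\le\sum_j\lambda_j(\omega_j^*-\omega_j).$$

So $\omega$ is a minimizer, and Theorem 1(a) applies. ∎

**Theorem 3.** *Let $2\le d<\infty$ and $0\le s\le2$. Suppose that a layer of rank $d$ has $\lambda_j=(\omega_j^{(d)})^{-s}$ for $1\le j<d$. Then $\omega^*=\omega^{(d)}$, and at every width*

$$\eta(P)^2\ge\sum_{j=1}^{d-1}\big(\omega_j^{(d)}\big)^{1-s}.$$

*Equality holds if and only if $P$ has $d$ plateaus of equal width and, for a suitable choice of the $u_j$, its modes form a real Fourier basis of $\mathbb Z_d$ ordered by frequency. For $s=0$ the bound is $\eta(P)\ge\sqrt2\,d^{3/2}$.*

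*Proof.* Put $A=4d^2$ and $q=q_{\omega^{(d)}}$. Comparing zeros and derivatives at $0$ shows that

$$q(A\sin^2(\theta/2))=2-2\cos d\theta.$$

So $q-4$ has double zeros at the witnesses $z_i=A\sin^2\frac{(2i+1)\pi}{2d}$, $0\le i<\lfloor d/2\rfloor$. For odd $d$ it also has a simple zero at $A$. Let $\zeta$ run over these $d$ zeros with multiplicity.

Let $w$ range over $\omega_1^{(d)},\dots,\omega_{d-1}^{(d)}$. Let $\mathcal C$ be the cone of nonnegative combinations of the functions $w\mapsto1/(w-z_i)$. It is finitely generated, hence closed. By Lemma 4, it suffices to show that $w^{1-s}\in\mathcal C$. Define

$$H[g](w)=\frac1d\sum_\zeta\frac{(A-\zeta)\,g(\zeta)}{w-\zeta}.$$

Then $H[g]\in\mathcal C$ whenever $g\ge0$.

Each $w$ is either a double zero of $q$ or equal to $A$. Therefore

$$(A-w)\sum_\zeta\frac1{w-\zeta}=\frac{(A-w)\,q'(w)}{q(w)-4}=0,$$

which gives $H[1]=1$. For $a>0$, put $g_a(\zeta)=1/(\zeta+a)$ and $\kappa_a=d^{-1}\sum_\zeta(A-\zeta)g_a(\zeta)\ge0$. Writing $\zeta+a=(w+a)-(w-\zeta)$, we find

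$$1=H[(\zeta+a)g_a]=(w+a)H[g_a]-\kappa_a.$$

Hence

$$\frac1{w+a}=H\Big[\frac{g_a}{1+\kappa_a}\Big],\qquad\frac w{w+a}=H\Big[1-\frac{ag_a}{1+\kappa_a}\Big].$$

Both arguments of $H$ are nonnegative, so both functions lie in $\mathcal C$. For $0<t<1$,

$$w^{-t}=\frac{\sin\pi t}{\pi}\int_0^\infty\frac{a^{-t}}{w+a}\,da.$$

Thus $w^{-t}$ and $w^{1-t}$ lie in $\mathcal C$. By closedness, so does every power of $w$ with exponent in $[-1,1]$. This proves that $\omega^*=\omega^{(d)}$, and Theorem 1(b) gives the bound.

If equality holds, the string of $P$ has spectrum $\omega^{(d)}$. By (7), $\prod l_im_i=d^{-2d}$. The AM–GM inequality then forces the string to be uniform, and Lemma 1(a) identifies the modes. The converse follows from Lemma 1(b). Finally, $\sum_{j<d}\omega_j^{(d)}=\operatorname{Tr}J=2d^3$. ∎

The *frame variation* of Benedetto, Powell and Yılmaz [12] controls the error of first-order Sigma-Delta quantization. Frames and orderings of small variation are constructed in [13, 14]. Theorem 3 identifies its least possible value.

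**Corollary.** *Let $v_1,\dots,v_n\in\mathbb R^d$ be unit vectors with $\sum v_iv_i^\top=\frac ndI$. Then*

$$\sigma:=\sum_{i=1}^{n-1}|v_{i+1}-v_i|\ge\sqrt2\,(d-1).$$

*Equality holds if and only if the sequence is an orthonormal basis with each vector repeated $n/d$ times in a row.*

*Proof.* List the points $\sqrt{2d}\,(v_i,0)$ and then the points $\sqrt{2d}\,(0,v_i)$. This closed polygon in $\mathbb R^{2d}$ has second moment $I$ and length $\sqrt{2d}\,(2\sigma+2\sqrt2)$. By Theorem 3 its length is at least $\sqrt2(2d)^{3/2}$, which is the inequality. Equality forces $2d$ plateaus of equal width, hence $d$ in each half. The $d$ corresponding unit vectors form a tight frame of $\mathbb R^d$, so they are orthonormal. The converse is immediate. ∎

**Remark 5.** Theorem 1(b) applies to any closed curve carrying a probability measure with second moment $\Lambda$. Indeed, Carathéodory's theorem gives a finitely supported measure on the curve with the same moment, and the inscribed polygon is no longer than the curve. Appending a constant coordinate to a centered measure gives an isoperimetric statement: a closed curve in $\mathbb R^k$ carrying a measure of covariance $I$ has length at least $\sqrt2(k+1)^{3/2}$. The regular simplex attains this bound.

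Theorem 3 also gives the sharp inequality $\omega_1+\dots+\omega_{d-1}\ge2d^3$ for strings. Summing the optimal bounds for single eigenvalues gives at most $(\frac43+o(1))d^3$, because $\omega_j^{(j+1)}\le4(j+1)^2$.

### 2.4 A phase transition at infinite rank

We regard the modes as step functions $t\mapsto\varphi_j^n(\lfloor nt\rfloor)$ on $[0,1)$. Along an asymptotically optimal sequence, each mode of fixed index $j<d$ is uniformly bounded and has uniformly bounded variation. By Helly's theorem it has pointwise subsequential limits.

**Theorem 4 (Fourier modes or staircases).** *Assume (11).*

(a) *Let $\lambda_j=\lceil j/2\rceil^{-\alpha}$ for $j\ge1$, where $3<\alpha\le4$. Then*

$$\mathcal L(\lambda)^2=8\pi^2\sum_{m\ge1}m^{2-\alpha},$$

*and $TU^\top$ is asymptotically optimal. Every sequence of TV descramblers has a subsequence along which each $\varphi_j^n$ converges uniformly to a sinusoid of frequency $\lceil j/2\rceil$.*

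(b) *Let $\lambda_j=o(j^{-4})$. Along any asymptotically optimal sequence, every pointwise subsequential limit of a mode $\varphi_j^n$, $j<d$, has derivative zero almost everywhere. Moreover, $\liminf\eta(TU^\top)>\mathcal L(\lambda)$.*

*Proof.* Let $g_n(t)\in[0,1]$ be the fraction of the polygon's length that lies between neuron $0$ and neuron $\lfloor nt\rfloor$. The function $g_n$ is nondecreasing, and it pushes Lebesgue measure forward to the mass measure $\mu_n$ of the string.

(a) Consider auxiliary layers of full rank $n$ with eigenvalues $\tilde\lambda_j^n=(\omega_j^{(n)}/4\pi^2)^{-\alpha/2}$ for $1\le j<n$, and $\tilde\lambda^n_0=\max(\lambda_0,\tilde\lambda^n_1)$. Since $\omega_j^{(n)}\ge16\lceil j/2\rceil^2$, they satisfy (11) by dominated convergence. By Theorem 3 with $d=n$ and $s=\alpha/2$, their squared optimal loss is

$$\sum_{j<n}\tilde\lambda_j^n\omega_j^{(n)}\longrightarrow\sum_j\lambda_j\omega_j^{(\infty)}.$$

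Theorem 1 now gives the value of $\mathcal L(\lambda)$ and shows that $\omega^*=\omega^{(\infty)}$. For the original layers, Lemma 1(b) gives $\eta(TU^\top)^2\le\sum\lambda_j^n\omega_j^{(\infty)}\to\mathcal L(\lambda)^2$.

It remains to identify the modes. For two beads $x,y$ of a string at distance $t$,

$$\sum_{j\ge1}\frac{(\psi_j(x)-\psi_j(y))^2}{\omega_j}=\max_{\psi\text{ nonconstant}}\frac{(\psi(x)-\psi(y))^2}{\mathcal E(\psi)}=t(1-t),$$

where the $\psi_j$ form an orthonormal eigenbasis. Integrate against $\mu\otimes\mu$ and expand $t(1-t)$ in a Fourier series. This gives

$$\sum_{j\ge1}\frac1{\omega_j}=\frac1{12}-\sum_{k\ne0}\frac{|\hat\mu(k)|^2}{4\pi^2k^2}.$$

For TV descramblers, $\omega^n\to\omega^{(\infty)}$, and $\sum_{j\ge1}1/\omega_j^{(\infty)}=1/12$. By Fatou's lemma, $\hat\mu_n(k)\to0$ for every $k\ne0$. So $\mu_n$ tends weakly to Lebesgue measure, and $g_n(t)\to t$ uniformly.

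Write $\varphi_j^n=\psi_j^n\circ g_n$, where $\psi_j^n$ is linear between beads. By Lemma 1(c), $-(\psi_j^n)''=\omega_j^n\psi_j^n\mu_n$ on $\mathbb T$. By (4) and Arzelà–Ascoli, along a subsequence every $\psi_j^n$ converges uniformly. The limit is a normalized solution of $-\psi''=\omega_j^{(\infty)}\psi$, as claimed.

(b) *Step 1: a tail inequality.* We show that for every $k\ge1$,

$$\sum_{j\ge k}\lambda_j\omega_j^*\ \ge\ 4\,\mathcal L(\lambda)^2\sum_{j\ge k}\frac1{\omega_j^*}. \tag{13}$$

Multiply the entries of $\omega^*$ of index $j\ge k$ by $t>1$, and put $\rho=1+4(1-1/t)R_k$, with $R_k$ computed for $\omega^*$.

If $2i<k$, keep the witness $z_i$. The value of $q$ there is multiplied by

$$\prod_{j\ge k}\frac{1-z_i/(t\omega_j^*)}{1-z_i/\omega_j^*}\ge\prod_{j\ge k}\Big(1+\frac{4(1-1/t)}{\omega_j^*}\Big)\ge\rho.$$

If $2i\ge k$, replace $z_i$ by $tz_i$. The factors of index $j\ge k$ are unchanged, and the others grow in modulus. So the value is multiplied by at least $t$. By Lemma 3(a), $t\ge2-1/t\ge\rho$.

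By (8), the new sequence divided by $\rho$ is admissible. Therefore

$$\mathcal L(\lambda)^2+(t-1)\sum_{j\ge k}\lambda_j\omega_j^*\ge\rho\,\mathcal L(\lambda)^2.$$

Subtracting $\mathcal L(\lambda)^2$, dividing by $t-1$ and letting $t\downarrow1$ proves (13).

*Step 2: the limit is singular.* Let $\varphi_j^n\to\varphi_j$ along a subsequence. Pass to a further subsequence along which $g_n\to g$ pointwise. By (4),

$$|\varphi_j(t)-\varphi_j(t')|\le\mathcal L(\lambda)\lambda_j^{-1/2}|g(t)-g(t')|.$$

It therefore suffices to show that $g'=0$ almost everywhere.

Otherwise, for some $\delta>0$ we have $g'>\delta$ on a set of measure greater than $\delta$. At points of differentiability, the difference quotients over the intervals $[a/k,(a+1)/k]$ converge to $g'$. So for all large $k$, at least $\delta k$ of these intervals carry an increment of $g$ greater than $\delta/k$. Let $t_1<t_2<\cdots$ be their left endpoints. For all large $n$,

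$$t_{a+1}-t_a\ge1/k,\qquad g_n(t_{a+1})-g_n(t_a)>\delta/k.$$

Consider the trapezoids of height $1$ with corners at $g_n(t_{3b+1}),\dots,g_n(t_{3b+4})$, for $b=0,1,\dots$. They do not overlap. Each has $\int|\psi'|^2\le2k/\delta$ and $\int\psi^2d\mu_n\ge1/k$. By (3) and Theorem 1(c),

$$\omega_p^*\le2k^2/\delta\qquad\text{for }p<\lfloor(\delta k-1)/3\rfloor.$$

Hence $\omega_p^*\le Cp^2$ for all $p$. The left side of (13) is then $o(1/k)$, while the right side is at least $c/k$. This is a contradiction.

Finally, every subsequential limit of the mode $\varphi_1^n$ of $TU^\top$ is a nonconstant sinusoid. So $TU^\top$ is not asymptotically optimal along any subsequence. ∎

## 3 Worked examples

### 3.1 Distinct optimal explanations

The optimal spectrum is unique, but the optimal string need not be. Take $d=3$, $\lambda_1=16$, $\lambda_2=5$, and any $\lambda_0\ge16$. For $(\omega_1,\omega_2)=(200/9,\,320/9)$ and $z_0=80/9$, we have $q_\omega(z_0)=4$ and $q_\omega'(z_0)=0$. Both $\lambda_j\omega_j$ and $1/(\omega_j-z_0)$ are in the ratio $2:1$ for $j=1,2$. Lemma 4 therefore gives $\mathcal L=40/\sqrt3$. The billiard table is $\xi_1^2/24+\xi_2^2/15=1$.

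The following weighted triangles both have mean zero, covariance $\operatorname{diag}(16,5)$ and perimeter $40/\sqrt3$.

| Vertices | Masses | Plateau widths at $n=40$ |
|---|---|---|
| $(\pm8/\sqrt3,\,-\sqrt{5/3}),\ (0,\sqrt{15})$ | $3/8,\ 3/8,\ 1/4$ | $15,\ 15,\ 10$ |
| $(-\sqrt{32/3},\,\pm5/\sqrt3),\ (\sqrt{24},0)$ | $3/10,\ 3/10,\ 2/5$ | $12,\ 12,\ 16$ |

Thus one layer of width $40$ has two globally optimal explanations that divide its neurons into groups of different sizes.

### 3.2 What the plateaus reveal

Take an untrained first layer with independent $N(0,1/n)$ weights and a whitened $d$-dimensional input. Then $W^\top W\to I_d$ almost surely. By Theorems 2 and 3, at large width its TV descrambler displays exactly $d$ types of neuron, and the loss tends to $\sqrt2\,d^{3/2}$. Sharp blocks in a descrambled weight matrix are therefore not in themselves evidence of learning.

For odd $d$, the squared loss of $TU^\top$ on the same layer tends to $\sum_{j<d}\omega_j^{(\infty)}=\pi^2d(d^2-1)/3$. Its loss exceeds the optimum by a factor that tends to $\pi/\sqrt6\approx1.28$ as $d$ grows.

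## 4 Conclusion

Under total variation, the principal components still determine which directions are descrambled. The basis they are sent to now depends on the layer, and it consists of the eigenvectors of an optimal string. For paired power-law spectra, the Fourier basis of [2] survives exactly up to singular value decay $j^{-2}$. Any faster decay produces staircases.

Three questions remain open. We have not shown that the singular limits in Theorem 4(b) are pure jump functions. For general slowly decaying spectra, Theorem 1 determines the optimal value but not the regularity of the modes. Finally, total variation of second differences leads to beams in place of strings, and we have no analogue of Lemma 2 in that setting.
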